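\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\Rrand}{R^{\mathrm{rand}}_\Gamma}
\newcommand{\Rbest}{R^{\mathrm{best}}_\Gamma}
\DeclareMathOperator{\cl}{cl}

\title{Which Constraints Are Safe to Prune?\\
A Trichotomy for Error Propagation at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
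\maketitle

\begin{abstract}
Constraint pruning collects $n$ related yes/no facts from an oracle and skips every question that earlier answers already settle. A wrong answer can then corrupt many facts. Gui and Shen computed this cost to first order in the error rate for several examples. We classify every finite Boolean constraint language with constants, at every error rate $\eps$. The worst-case risk of random-order pruning is $\Theta(n\min\{1,\eps n^{1-1/s}\})$, where $s\in\{1,2,\dots,\infty\}$ can be read from the language. If $s=1$, the constraints are 2-CNF and pruning never increases the expected number of errors. If $1<s<\infty$, even the best adaptive order has unbounded amplification. If $s=\infty$, every adaptive order has amplification of order $n$, the largest possible. The last class contains Horn rules with two premises, so the body-size conjecture of Gui and Shen is false. The upper bound holds for adversarial errors and for any constraints under which each inference needs at most $s$ answers. Finally, polylogarithmic redundancy removes amplification for all constraints. If noiseless random-order pruning uses $q$ queries, then $\widetilde O(q/\eta^3)$ queries suffice, with unrestricted computation, to make at most $1+\eta$ times as many errors as asking every question.
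\end{abstract}

\section{INTRODUCTION}

A system that gathers facts from a language model or a human annotator can save queries by using known constraints. If every dog is a mammal and the oracle calls an item a dog, there is no need to ask whether it is a mammal. Entity resolution uses transitivity in the same way \citep{wang2013}. The saving has a price when the oracle errs, because a skipped question inherits the mistakes of the answers that settled it.

\citet{gui2026} measure this price by the \emph{amplification}: the expected number of wrong final facts, divided by the expected number when every question is asked. They work to first order in the error rate, where only single errors matter. For a uniformly random query order, they show that 2-CNF constraints have amplification at most 1. They also show that one error at a premise shared by $k$ rules, each with $s$ premises, can cost order $k^{1-1/s}$ facts, and they conjecture that this is the worst behavior of such rules.

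These examples raise three general questions. Which constraints amplify errors, and by how much, once many errors interact? Can a better query order prevent it? If not, how many additional queries are enough to prevent it? We prove the following results.
\begin{itemize}
\item \textbf{A trichotomy of constraint languages.} For every finite Boolean language with constants, we determine the worst-case risk of random-order pruning up to constant factors, uniformly in the error rate. Some order has bounded amplification exactly when the language is 2-CNF (Theorem~\ref{thm:main}).
\item \textbf{A width law for interacting errors.} If every inference needs at most $s$ answers, then any $t$ wrong answers cost at most $s^{1/s}n^{1-1/s}\,t$ facts in expectation (Theorem~\ref{thm:width}).
\item \textbf{Maximal amplification from two premises.} There are Horn theories with two premises per rule on which every adaptive order has amplification $\Omega(n)$. This disproves the conjecture above (Theorem~\ref{thm:horn}).
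\item \textbf{Approximate conservation for all constraints.} For arbitrary constraints and errors, amplification $1+\eta$ is attainable with $O(\eta^{-3}\log^6n)$ times the queries of noiseless random-order pruning (Theorem~\ref{thm:redundant}).
\end{itemize}
All proofs are in Appendix~\ref{app:proofs}.

\section{RELATED WORK}

\paragraph{Error propagation and random greedy algorithms.} Our model is that of \citet{gui2026}, and our random-order lower bound repeats their shared-premise hub many times. For pairwise conflicts, bounds with many errors were known in other terms. \citet{tao2025} shows that random probing with elimination is a 2-approximation for monotone classification. \citet{veldt2022} shows that the complement of a random greedy independent set in a graph is a 2-approximate vertex cover. The case $s=1$ of Theorem~\ref{thm:width} is essentially Veldt's argument. The new step is a switching argument for larger conflicts. Unlike the analysis of random greedy independent sets by \citet{bennett2016}, it needs no regularity or codegree assumption.

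\paragraph{Classifications of constraint languages.} \citet{bhattacharyya2013} classify Boolean languages by the cost of testing whether an assignment is close to satisfying, and \citet{chen2019} treat larger domains. As for testing, Horn and parity constraints are our hardest cases. We borrow from that literature the use of Post's lattice, of sparse codes written with three-variable equations \citep{bensasson2005}, and of Horn rules to simulate such equations. \citet{wang2026} classify stability under deletion of a constraint, whereas we fix the constraints and perturb the answers. The exponent $1-1/s$ also appears in the sampling bound of \citet{katz2000} for locally decodable codes.

\paragraph{Active learning and redundant queries.} Noiseless random-order pruning is the algorithm of \citet{cohn1994} on a finite pool. General bounds for agnostic active learning contain the product of a disagreement parameter and the VC dimension \citep{wiener2015,hanneke2025}, or exceed the optimal agnostic cost by the logarithm of the number of hypotheses \citep{price2023}. Near-linear bounds with relative error are known for particular problems, such as ranking and clustering into few clusters \citep{ailon2014} and monotone classification \citep{tao2025}. Theorem~\ref{thm:redundant} covers all constraints and is linear in the noiseless cost, although its dependence on $\eta$ is worse than Tao's. Like the last two papers, we estimate differences between losses. We also use the idea, familiar from hypergraph containers \citep{balogh2015,saxton2015}, of describing a superset of an unknown set by a small fingerprint.

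\section{SETTING AND MAIN THEOREM}

\paragraph{Questions, answers and decoders.} The feasible answer vectors form a nonempty \emph{code} $\cC\subseteq\{0,1\}^n$, which contains the unknown truth $x^\star$. When $\cC$ is the set of models of a theory, we also call the questions \emph{atoms}. The oracle holds a vector $y\in\{0,1\}^n$ and returns $y_i$ when asked question $i$. The \emph{loss} of an output $\hat x$ is the Hamming distance $\dH(\hat x,x^\star)$. At \emph{error rate} $\eps\in[0,\frac12]$, each $y_i$ is wrong independently with probability $\eps$. The \emph{risk} is the expected loss, and the \emph{amplification} is the risk divided by $\eps n$.

A \emph{pruning decoder} repeatedly chooses a question on which the codewords compatible with the answers so far disagree. It asks that question and accepts the answer. When one codeword remains, it outputs that codeword. Its choices may depend on $\cC$, on $\eps$, on earlier answers and on an independent random seed. The \emph{random-order decoder} $G$ scans the questions in a uniformly random order and asks those that are still undetermined.

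\paragraph{Constraint languages.} A \emph{language} $\Gamma$ is a finite set of Boolean relations. A \emph{$\Gamma$-theory} is a satisfiable conjunction of constraints $R(t_1,\dots,t_r)$ with $R\in\Gamma$. Each $t_j$ is an atom or one of the constants $0,1$, and repetitions are allowed. A clause is \emph{negative} if all its literals are negated, and \emph{positive} if none is. Define $s(\Gamma)$ as follows.
\begin{itemize}
\item If every relation in $\Gamma$ has a 2-CNF definition, then $s(\Gamma)=1$.
\item Otherwise, $s(\Gamma)$ is the least $s\ge2$ such that every relation in $\Gamma$ is a conjunction of unit clauses, implications $a\to b$, and negative clauses with at most $s+1$ literals, or such that this holds with ``positive'' in place of ``negative''.
\item If there is no such $s$, then $s(\Gamma)=\infty$, and we put $1/s(\Gamma)=0$.
\end{itemize}
For example, a taxonomy with three-way exclusions $\neg(a\wedge b\wedge c)$ has $s=2$. The rule $a\wedge b\to c$ and the equation $a\oplus b\oplus c=0$ each have $s=\infty$.

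Let $\Rrand(n,\eps)$ be the largest risk of $G$ over $\Gamma$-theories on $n$ atoms and their truths. To allow the order to be tailored to the theory, put
\[
\Rbest(n,\eps)=\max_{\text{$\Gamma$-theory}}\ \ \inf_{\text{pruning decoder}}\ \ \max_{\text{truth}}\ \ \text{risk}.
\]
Clearly $\Rbest\le\Rrand$.

\begin{theorem}[Trichotomy]\label{thm:main}
Let $\Gamma$ be a language and $s=s(\Gamma)$. For all sufficiently large $n$ and every $\eps\in[0,\frac12]$,
\[
\Rrand(n,\eps)=\Theta\big(n\min\{1,\ \eps n^{1-1/s}\}\big).
\]
Moreover:
\begin{enumerate}
\item[(i)] If $s=1$, then $\Rbest(n,\eps)=\Rrand(n,\eps)=\eps n$.
\item[(ii)] If $2\le s<\infty$, then $\Rbest(n,\eps)=\Omega\big(n\min\{1,\ \eps\log^{s-1}n\}\big)$.
\item[(iii)] If $s=\infty$, then $\Rbest(n,\eps)=\Theta\big(n\min\{1,\ \eps n\}\big)$.
\end{enumerate}
The implied constants and the threshold on $n$ depend only on $s$.
\end{theorem}

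Thus the only possible exponents of random-order amplification are $0,\frac12,\frac23,\frac34,\dots$ and $1$. Table~\ref{tab:summary} summarizes the result. The next two sections give the bounds for model theories. Appendix~\ref{app:class} shows that every language expresses the relevant model theory, with every auxiliary atom available as a query.

\begin{table}[t]
\centering\small
\caption{Worst-case amplification on $n$ atoms. At error rate $\eps$, each entry is capped at order $1/\eps$.}
\label{tab:summary}
\begin{tabular}{@{}lll@{}}
\toprule
Language & Random order & Best adaptive order\\
\midrule
2-CNF ($s=1$) & $1$ & $1$\\
Implications and one-signed clauses ($2\le s<\infty$) & $\Theta(n^{1-1/s})$ & $\Omega(\log^{s-1}n)$, $O(n^{1-1/s})$\\
All others, including Horn and parity ($s=\infty$) & $\Theta(n)$ & $\Theta(n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{RANDOM ORDERS AND INFERENCE WIDTH}

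A \emph{conflict} of $\cC$ is a minimal set of literals, on distinct questions, that no codeword satisfies. For an integer $s\ge1$, the code has \emph{width at most $s$} if every conflict has at most $s+1$ literals. Equivalently, whenever consistent answers imply another answer, at most $s$ of them already imply it.

\begin{theorem}[Width law]\label{thm:width}
If $\cC\subseteq\{0,1\}^n$ has width at most $s$, then for every $x^\star\in\cC$ and every $y\in\{0,1\}^n$,
\[
\E\,\dH(G(y),x^\star)\ \le\ s^{1/s}\,n^{1-1/s}\,\dH(y,x^\star).
\]
\end{theorem}

Give the questions independent arrival times in $[0,1]$. When $s=1$, a correct answer that a wrong answer would overrule can instead block it, by arriving first. The two events have equal rates. When $s>1$, a wrong answer accepted at time $u$ can do its damage much later, with the help of $s-1$ other accepted answers. Moving these helpers to times before $u$ leaves the output unchanged and restores the balance of rates. The move costs a factor $u^{-(s-1)}$ in probability. Balancing this factor against the trivial damage bound $n$ gives the theorem.

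\begin{corollary}[Conservation characterizes 2-CNF]\label{cor:conservation}
If $\cC$ is defined by a 2-CNF theory, then $\E\,\dH(G(y),x)\le\dH(y,x)$ for all $x\in\cC$ and all $y$. For any other code, no randomized decoder with outputs in $\cC$ has this property, even if it asks every question.
\end{corollary}

The dependence on $n$ in Theorem~\ref{thm:width} is sharp, also for independent errors.

\begin{proposition}[Many hubs]\label{prop:hubs}
Fix $s\ge2$. For $n\ge s+1$, some theory of negative clauses with $s+1$ literals, on $n$ atoms, has a truth at which the risk of $G$ is $\Omega(n\min\{1,\eps n^{1-1/s}\})$ for every $\eps$.
\end{proposition}

\section{ADAPTIVE ORDERS AND HORN RULES}

A good order defuses a hub by asking the shared premise last. To defeat all orders, we hide which questions are dangerous. We build theories in which every false atom is dangerous and the truth cannot be learned without asking many false atoms.

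Let $p$ be prime and let $V$ be an $\F_p$-vector space of dimension $k\ge1$. An injective map $f\mapsto x^f$ from $V$ to $\cC$ is a \emph{$(p,k,\Delta)$-trap} if the following conditions hold.
\begin{enumerate}
\item[(T1)] For each question $a$, the value $x^f_a$ is a function of two linear forms in $f$.
\item[(T2)] If $z\in\cC$ has $z_a=1$ and $x^f_a=0$ for some $a$, then $\dH(z,x^f)\ge\Delta$.
\end{enumerate}

\begin{lemma}[Trap lemma]\label{lem:trap}
Suppose that the truth is $x^f$ for a uniform $f$ in a $(p,k,\Delta)$-trap. Then every pruning decoder has risk at least
\[
\frac\Delta2\Big(1-(1-\eps/p^2)^{k/2}\Big).
\]
With a correct oracle, it asks at least $k/(2p^2)$ false atoms in expectation.
\end{lemma}

A \emph{definite Horn theory} consists of rules $b_1\wedge\dots\wedge b_r\to h$ on atoms. The \emph{cone} $c_a$ of a false atom $a$ counts the atoms that become true, including $a$, when $a$ is added to the truth and the rules are applied. The body-size conjecture of \citet{gui2026} states that, for rules with at most $s$ premises, a single false positive at $a$ gives $G$ expected loss $O_s(c_a^{1-1/s})$.

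\begin{theorem}[Two premises suffice]\label{thm:horn}
For all large $n$ there is a definite Horn theory on $n$ atoms, with at most two premises per rule, such that the following hold for every pruning decoder.
\begin{enumerate}
\item[(i)] For every $\eps$, some truth has risk $\Omega(n\min\{1,\eps n\})$.
\item[(ii)] For some truth and some false atom $a$, a single wrong answer at $a$ gives expected loss $\Omega(n)$.
\end{enumerate}
\end{theorem}

Since $c_a\le n$, the conjecture fails for every $s\ge2$. Short rules can be chained into inferences that need many answers. The exponent $1-1/s$ is therefore governed by width, and the number of premises does not control it.

\begin{remark}[The cone cannot replace $n$]
Take the $k$ rules $a\wedge b_{i,1}\wedge b_{i,2}\wedge b_{i,3}\to c$, with $a,c$ false and all other atoms true. The width is 4 and $c_a=2$. Let $u=(2k)^{-1/3}$. With probability at least $u^2/2$, both $a$ and $c$ arrive before time $u$ and no triple is complete by then. A false positive at $a$ then corrupts every triple. Its mean damage is therefore $\Omega(k^{1/3})$.
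\end{remark}

At bounded width, Reed--Muller codes give smaller traps.

\begin{proposition}[Exclusions defeat every order]\label{prop:rm}
Fix $s\ge2$. For all large $n$ there is a theory of negative clauses with $s+1$ literals, on $n$ atoms, for which every pruning decoder has worst-case risk $\Omega(n\min\{1,\eps\log^{s-1}n\})$.
\end{proposition}

\section{PRUNING WITH REDUNDANT QUERIES}

The lower bounds above concern decoders that never check an implied answer. We now allow such checks, and we allow $\cC$ to be any code. This includes partitions and total orders, whose width grows with the number of items.

Let $Q(x)$ be the expected number of queries of $G$ when the oracle answers according to $x\in\cC$. For $q\in[1,n]$ put $\cC_q=\{x\in\cC:Q(x)\le q\}$. In particular, $\cC_q=\cC$ when $q\ge\max_xQ(x)$.

\begin{theorem}[Approximate conservation]\label{thm:redundant}
For every code on $n\ge2$ questions, every $q\in[1,n]$ and every $\eta\in(0,1]$, there is a randomized decoder with the following guarantee. For every $y\in\{0,1\}^n$ it makes $O(q\,\eta^{-3}\log^6n)$ queries in expectation, and with probability at least $1-n^{-2}$ it outputs $\hat y\in\{0,1\}^n$ with
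\[
\dH(\hat y,x)\le(1+\eta)\,\dH(y,x)\qquad\text{for all }x\in\cC_q .
\]
\end{theorem}

At error rate $\eps$ and any truth in $\cC_q$, the risk is thus at most $(1+\eta)\eps n+1/n$. The decoder does not need to know $\eps$. Like the raw answers, $\hat y$ may violate the constraints. Rounding it to a nearest codeword gives a consistent output with factor $2(1+\eta)$. The factor 2 is then unavoidable: for the even-parity code and an odd $y$, every codeword has mean distance at least $2(n-1)/n$ from the $n$ neighbors of $y$.

The proof uses noiseless pruning as a compression scheme. A small random sample of a codeword confines its differences from a reference word to a small set, and few such sets can occur. Noisy samples therefore suffice to choose among these sets. The decoder alternates between shrinking the region and sampling it more densely, so every step has about the same cost.

\begin{remark}[The benchmark must be the random order]
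The theorem fails if $Q$ is replaced by the cost of the best order. Take a header of $L+1$ bits and $2^L$ blocks of $3(L+1)$ bits each. The codewords are $0$ and the words $x^i$, which have a 1 followed by $i$ in the header, ones in block $i$, and zeros elsewhere. Reading the header costs $L+1$ queries. A decoder with the guarantee above must output $0$ on $y=0$, with high probability. It must not do so when $y$ is $x^i$ with its header set to zero. Hence on $y=0$ it queries each block with probability at least $1-2n^{-2}$, for a total of $\Omega(n/\log n)$ queries.
\end{remark}

\section{DISCUSSION}

Among Boolean languages, only 2-CNF allows pruning with bounded amplification. Longer one-signed clauses give a polynomial amplification under random orders, with an exponent set by their length. Every other language can turn an error rate of $1/n$ into a constant fraction of wrong facts, whatever the order. These are worst-case statements, and a particular theory can behave better, as pivot orders for entity resolution show \citep{gui2026}.

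Two limitations remain. First, for $2\le s<\infty$ we place the amplification of the best order only between $\log^{s-1}n$ and $n^{1-1/s}$. By Remark~\ref{rem:lcc}, an upper bound of $n^{o(1)}$ would exclude linear $s$-query locally correctable codes of polynomial length over a fixed prime field. Such codes are excluded for three queries \citep{kothari2024}; to our knowledge the question is open for four or more. Second, Theorem~\ref{thm:redundant} bounds queries only, and its decoder searches exponentially large families. It would be useful to know which constraints admit an efficient version.

\clearpage
\appendix
\section{Proofs}\label{app:proofs}

We generate the uniform order by independent uniform arrival times $T_1,\dots,T_n\in[0,1]$ and ignore ties, which have probability zero. We repeatedly use $1-(1-t)^m\ge(1-e^{-1})\min\{1,mt\}$ for $t\in[0,1]$ and $m>0$.

\subsection{Random orders}

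Fix $y$ and $x^\star$, and let $W=\{i:y_i\ne x^\star_i\}$. Call $S\subseteq[n]$ \emph{consistent} if some codeword agrees with $y$ on $S$. A \emph{circuit} is a minimal inconsistent set. Each circuit has at most $s+1$ elements. Each circuit also meets $W$, because $[n]\setminus W$ is consistent.

Scan the questions by arrival time, and \emph{keep} a question if adding it to those already kept gives a consistent set. Let $I$ be the final kept set, and put $I_u=\{i\in I:T_i<u\}$. By induction, at each step the kept answers and the answers accepted by $G$ admit the same codewords. Indeed, an asked question is kept, and a skipped question $i$ is kept exactly when its implied value is $y_i$. This equivalence is also noted by \citet{gui2026}. Hence $G(y)$ agrees with $y$ exactly on $I$, and
\begin{equation}\label{eq:loss}
\dH(G(y),x^\star)=|I\cap W|+\big|[n]\setminus(I\cup W)\big|.
\end{equation}

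\begin{lemma}[Advancing kept questions]\label{lem:advance}
Decreasing the arrival times of some elements of $I$ does not change $I$.
\end{lemma}

\begin{proof}
Use induction along the new order, and suppose that all decisions before $i$ agree with $I$. If $i\in I$, then $i$ is kept, since $I$ is consistent. If $i\notin I$, its time is unchanged. Every element of $I$ that preceded $i$ still does, so $i$ is again not kept.
\end{proof}

\paragraph{Charging.} Give a set $M$ the weight $\sum_{i\in M}2^{\rho(i)}$, where $\rho(i)$ is the position of $i$ in the order. For $c\notin I\cup W$, the set $I\cup\{c\}$ is inconsistent, and each of its circuits contains $c$. Let $M_c$ be the one of least weight. \emph{Charge} $c$ to the element $a$ of $M_c\cap W$ with least index. Then $a\in I$, and
\begin{equation}\label{eq:charge}
(I_{T_a}\cup M_c)\setminus\{a\}\ \text{ is consistent.}
\end{equation}
To see this, note that $I_{T_a}$ has weight less than $2^{\rho(a)}$. A circuit inside the set in \eqref{eq:charge} would therefore be lighter than $M_c$. Let $N_a$ be the number of questions charged to $a$.

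Fix $a\in W$. Let $A_u$ be the set kept before time $u$ in the scan of $[n]\setminus\{a\}$. It does not depend on $T_a$, and it equals $I_u$ when $T_a\ge u$. Call $c\ne a$ a \emph{threat at time $u$} if $A_u\cup\{a\}$ and $A_u\cup\{c\}$ are consistent but $A_u\cup\{a,c\}$ is not. Let $h(u)$ be the expected number of threats at time $u$.

\begin{lemma}[Total threat]\label{lem:threat}
$\int_0^1h(u)\,du\le\Prob(a\notin I)$.
\end{lemma}

\begin{proof}
A threat $c$ has $T_c\ge u$. Otherwise, consistency of $A_u\cup\{c\}$ would give $c\in A_u$, and the other two conditions would contradict each other. Let $H_c(u)$ be the event that the three conditions hold with $A_u$ replaced by the set kept before $u$ in the scan of $[n]\setminus\{a,c\}$. This event is independent of $(T_a,T_c)$. Thus
\[
\int_0^1\Prob(c\text{ is a threat at }u)\,du=\int_0^1(1-u)\,\Prob(H_c(u))\,du=\Prob\big(H_c(T_c),\ T_a>T_c\big).
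\]
On the last event, $c$ is kept, its addition is the first to make the kept set inconsistent with $a$, and $a$ arrives later. These events are disjoint for different $c$, and each implies $a\notin I$. Sum over $c$.
\end{proof}

\begin{lemma}[Switching]\label{lem:switch}
For $u\in(0,1)$, $\ \E[N_a\mid T_a=u]\le u^{-(s-1)}h(u)$.
\end{lemma}

\begin{proof}
Set $T_a=u$; probabilities refer to the other times. Suppose that $c$ is charged to $a$. By a fixed rule, choose a minimal set $B\subseteq M_c\setminus\{a,c\}$ such that $A_u\cup B\cup\{a,c\}$ is inconsistent. We then say that the event $E_{c,B}$ occurs. By minimality $B\subseteq I\setminus A_u$, so all times in $B$ exceed $u$.

Let $F_{c,B}$ be the event that $c$ is a threat at time $u$, that $B\subseteq A_u$, and that $(A_u\cup\{a,c\})\setminus\{b\}$ is consistent for every $b\in B$.

\emph{Step 1 (the switch).} Take a vector of times in $E_{c,B}$, and replace the times of $B$ by arbitrary values below $u$. By Lemma~\ref{lem:advance}, $I$ is unchanged. So the new set kept before $u$ is $A'=A_u\cup B$, where $A_u$ is the old one. The set $A'\cup\{a\}$ lies in $I$ and is consistent. The set $A'\cup\{c\}$ is consistent by \eqref{eq:charge}. The set $A'\cup\{a,c\}$ is inconsistent, and by the minimality of $B$, deleting any $b\in B$ makes it consistent. Hence the new vector lies in $F_{c,B}$.

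\emph{Step 2 (its cost).} Condition on the times outside $B$. The conditional probability of $E_{c,B}$ is at most $(1-u)^{|B|}$. If it is positive, Step 1 shows that the conditional probability of $F_{c,B}$ is at least $u^{|B|}$. Therefore
\[
\Prob(E_{c,B})\le\Big(\frac{1-u}u\Big)^{|B|}\Prob(F_{c,B}).
\]

\emph{Step 3 (multiplicity).} Given a vector of times and a threat $c$, fix a circuit in $A_u\cup\{a,c\}$. It contains $a$, $c$ and at most $s-1$ other elements. If $F_{c,B}$ occurs, then $B$ is a subset of these other elements, since deleting any $b\in B$ destroys the circuit. The sum of $((1-u)/u)^{|B|}$ over all such $B$ is thus at most $(1+(1-u)/u)^{s-1}=u^{-(s-1)}$. Now sum Step 2 over $c$ and $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
If $s>n$, the stated factor exceeds $n$, and the bound holds because $G(x^\star)=x^\star$. Otherwise put $u_0=(s/n)^{1/s}\le1$ and $\lambda=u_0^{-(s-1)}\ge1$, so that $nu_0=s\lambda$. The function $g(u)=\E[N_a\mid T_a=u]$ takes values in $[0,n]$. Hence
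\[
g(u)\le(u/u_0)^{s-1}g(u)+n\max\{0,\ 1-(u/u_0)^{s-1}\}.
\]
Integrate and apply Lemmas~\ref{lem:switch} and~\ref{lem:threat}:
\[
\E N_a\le\lambda\,\Prob(a\notin I)+nu_0(1-1/s)=\lambda\,\Prob(a\notin I)+(s-1)\lambda .
\]
So $\Prob(a\in I)+\E N_a\le s\lambda=s^{1/s}n^{1-1/s}$. By \eqref{eq:loss}, the expected loss is the sum of the left side over $a\in W$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conservation}]
A code has a 2-CNF definition if and only if it is closed under coordinatewise majority of three words \citep[see][]{creignou2008}. Such a code has width at most 1. Indeed, suppose that a conflict has at least three literals. For each of three of them, some codeword satisfies all the other literals of the conflict. The majority of these three codewords satisfies the whole conflict, which is impossible. So Theorem~\ref{thm:width} applies with $s=1$.

Conversely, let $y\notin\cC$ be the majority of codewords $x^1,x^2,x^3$. It is the unique minimizer of $z\mapsto\sum_j\dH(z,x^j)$ over $\{0,1\}^n$. Any random output $z\in\cC$ therefore has $\E\,\dH(z,x^j)>\dH(y,x^j)$ for some $j$.
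\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hubs}]
Let $k=\lfloor n/(s+1)\rfloor$. Take false atoms $a_1,\dots,a_k$ and disjoint blocks $B_1,\dots,B_k$ of $s$ true atoms each. Leave any other atoms unconstrained. For all $i,j$, forbid the atoms of $\{a_i\}\cup B_j$ to be true together.

Put $u=(2k)^{-1/s}$. With probability at least $1-ku^s=\frac12$, no block arrives entirely before $u$. Independently, with probability $1-(1-\eps u)^k$, some $a_i$ arrives before $u$ and has a wrong answer. When both events occur, the answers arriving before $u$ are consistent: set all other atoms to 0. So the output has $a_i=1$, and it has a 0 in every block. The risk is at least $\frac k2(1-(1-\eps u)^k)=\Omega(n\min\{1,\eps n^{1-1/s}\})$.
\end{proof}

\subsection{Adaptive orders}

A trap remains a trap if we add unconstrained atoms and make them true in every $x^f$. We use this to pad theories to exactly $n$ atoms.

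\begin{proof}[Proof of Lemma~\ref{lem:trap}]
By injectivity and (T2), the words $x^f$ have pairwise distance at least $\Delta$. Fix the decoder's seed. An observer sees all answers and maintains an affine subspace $A\ni f$, initially $V$. Call a query $a$ \emph{fresh} if $f'\mapsto x^{f'}_a$ is not constant on the current $A$. At a fresh query, the observer learns the values of the two linear forms in (T1) and restricts $A$ accordingly. The true value of every question asked so far is then constant on $A$. So, given the observer's information, $f$ is always uniform on $A$.

Each nonempty fiber of two linear forms contains at least a $p^{-2}$ fraction of $A$. Given the past, a fresh query is therefore a false atom with probability at least $p^{-2}$. Its noise has not been used before, so it is a false positive with probability at least $\eps/p^2$. Hence, with probability at least $1-(1-\eps/p^2)^{k/2}$, either a false positive is accepted or the run ends after fewer than $k/2$ fresh queries.

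Both events, and the output, are determined by the observer's final information. On the first event the loss is at least $\Delta$, by (T2). On the second, $A$ has positive dimension. By the triangle inequality, any word has mean distance at least $\Delta/2$ from the words $x^{f'}$, $f'\in A$. This proves the risk bound.

With a correct oracle, the answers identify $x^f$, so the final $A$ is a point. There are then at least $k/2$ fresh queries, and each is a false atom with conditional probability at least $p^{-2}$.
\end{proof}

A \emph{stopping set} of a system of equations is a nonempty set $E$ of variables such that no equation contains exactly one variable of $E$. The following construction is standard; we include its proof.

\begin{lemma}[A sparse parity system]\label{lem:parity}
For every large even $N$ there is a system of $4N$ equations $u+v+w=0$ over $\F_2$, with between $N$ and $5N$ variables, that has these properties. Each term is a variable or the constant $0$, and no variable is repeated within an equation. The solution space has dimension at least $N/2$. Every stopping set has more than $N/1000$ elements.
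\end{lemma}

\begin{proof}
Take $N$ \emph{primary} variables with four tokens each. Throw the tokens independently and uniformly into $N/2$ bins. Call a set of $j\ge1$ primary variables \emph{bad} if no bin holds exactly one of its $4j$ tokens. These tokens then occupy at most $2j$ bins. For $j\le N/1000$, the expected number of bad sets of size $j$ is at most
\[
\binom Nj\binom{N/2}{2j}\Big(\frac{4j}N\Big)^{4j}\le\Big(\frac{16e^3j}N\Big)^j\le3^{-j}.
\]
Fix a placement with no bad set of size at most $N/1000$.

For a bin whose tokens belong to $v_1,\dots,v_d$, impose $z_{i-1}+v_i+z_i=0$ for $i=1,\dots,d$. Here $z_0=z_d=0$, and the other $z_i$ are new variables. Each bin puts one linear condition on the primary variables, so the dimension is at least $N/2$.

Suppose that a stopping set $E$ meets the equations of a bin, first at equation $i$. Then $z_{i-1}\notin E$, so $v_i,z_i\in E$. Thus the last equation $i'$ of this bin that meets $E$ has $i'>i$, and by the same argument $v_{i'}\in E$. So the bin holds at least two tokens of variables in $E$. Since $E$ meets the equations of some bin, its primary variables form a nonempty bad set.
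\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horn}]
Take the system of Lemma~\ref{lem:parity}, with $N$ the largest even number such that $10N+1\le n$. Let $V$ be its solution space. Introduce an atom $\bot$, and atoms $[v{=}0]$ and $[v{=}1]$ for each variable $v$. For the constant term, read $[0{=}0]$ as true and $[0{=}1]$ as $\bot$. For every equation, every ordering $(u,v,w)$ of its terms and all $\alpha,\beta\in\F_2$, take the rule
\[
[u{=}\alpha]\wedge[v{=}\beta]\to[w{=}\alpha+\beta].
\]
A premise $[0{=}0]$ is omitted, and a rule with this head is dropped. For each variable $v$, add the rules
\[
[v{=}0]\wedge[v{=}1]\to\bot,\qquad\bot\to[v{=}0],\qquad\bot\to[v{=}1].
\]
For $f\in V$, let $x^f$ make exactly the atoms $[v{=}f(v)]$ true. This is a model, the map is injective, and (T1) holds.

To check (T2), let $z$ be a model that makes true some false atom of $x^f$. If $\bot$ is true in $z$, then all atoms are, and $\dH(z,x^f)\ge N$. Otherwise let $E$ be the set of variables $v$ for which $[v{=}f(v)]$ is false in $z$. Some atom $[v{=}1+f(v)]$ is true in $z$ while $\bot$ is false, so $E$ is nonempty. If an equation contained exactly one variable $w$ of $E$, its other two terms would force $[w{=}f(w)]$ by a rule. So $E$ is a stopping set, and $\dH(z,x^f)\ge|E|>N/1000$.

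We have a $(2,k,N/1000)$-trap with $k\ge N/2$. After padding, Lemma~\ref{lem:trap} gives (i). By the second part of that lemma, there are $f$ and a false atom $a$ of $x^f$ such that the noiseless run on $x^f$ asks $a$ with probability at least $k/(8n)=\Omega(1)$. If only the answer to $a$ is wrong, the run follows the noiseless run until $a$ is asked. The wrong answer is then accepted, and the loss is at least $N/1000$. This gives (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rm}]
Let $p$ be the least prime above $s$, and choose $m$ with $p^{m+1}\le n<p^{m+2}$. Let $V$ be the space of polynomial functions on $\F_p^m$ of total degree at most $s-1$. Its dimension is $k=\binom{m+s-1}{s-1}=\Omega(\log^{s-1}n)$. Take atoms $[v{=}\alpha]$ for $v\in\F_p^m$ and $\alpha\in\F_p$, and let $x^f$ make exactly the atoms $[v{=}f(v)]$ true. Forbid any $s+1$ atoms at distinct collinear points to be true together, unless some $x^f$ makes them all true. Each $x^f$ is a model, and (T1) holds.

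Suppose that a model $z$ makes $[v{=}\alpha]$ true, where $\alpha\ne f(v)$. On each line through $v$, choose $s$ other points. A member of $V$ is determined on the line by its values at these points. So for one of them, say $w$, the atom $[w{=}f(w)]$ is false in $z$. There are at least $p^{m-1}$ such lines, and they meet only at $v$. Hence (T2) holds with $\Delta=p^{m-1}=\Omega(n)$. Apply Lemma~\ref{lem:trap}.
\end{proof}

\begin{remark}[Locally correctable codes]\label{rem:lcc}
Consider a linear code over $\F_p$ of length $L$ and dimension $k$. Suppose that each coordinate is determined by each of $\Omega(L)$ disjoint sets of at most $s$ other coordinates. This is the usual combinatorial form of an $s$-query locally correctable code. The last proof, with these sets in place of lines, gives a $(p,k,\Omega(L))$-trap on $pL$ atoms. For fixed $p$ and $\eps\le1/k$, every order then has amplification $\Omega(k)$.
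\end{remark}

\subsection{Classification}\label{app:class}

Exchanging 0 and 1 in all relations changes neither $s(\Gamma)$ nor the risks. We make this exchange freely.

\begin{lemma}[The middle class]\label{lem:middle}
Let $2\le s=s(\Gamma)<\infty$, with negative clauses in the definition of $s(\Gamma)$. Every $\Gamma$-theory has width at most $s$. Some $\Gamma$-theory on $s+1$ atoms is equivalent to $\neg(a_0\wedge\dots\wedge a_s)$.
\end{lemma}

\begin{proof}
Write a $\Gamma$-theory with positive unit clauses, implications, and negative clauses of at most $s+1$ literals. Let $\cl(A)$ be the set of atoms reachable by implications from $A$ or from a positive unit clause. Making the atoms of $A$ true and those of $A'$ false is feasible exactly when $\cl(A)$ avoids $A'$ and does not contain all atoms of a negative clause. Each atom of $\cl(A)$ follows from at most one atom of $A$. So each conflict has the form $\{\neg b\}$ or $\{a,\neg b\}$, or consists of at most $s+1$ positive literals. This proves the width bound.

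A nonempty relation is defined by forbidding its conflicts. By the minimality of $s$, some $R\in\Gamma$ therefore has a conflict $A=\{a_0,\dots,a_s\}$ of $s+1$ positive literals. Regard $R$ as a theory on its coordinates, and choose such an $A$ with $U=\cl(A)$ as small as possible. Identify an assignment with its set of true atoms.

Every proper subset $M$ of $U$ with $\cl(M)=M$ is a model. Otherwise $M$ contains a conflict $A'$ of positive literals. At most $|A'|$ atoms of $A$ imply all of $A'$, so $|A'|=s+1$ by the minimality of the conflict $A$. But $\cl(A')\subseteq M$, contrary to the choice of $A$.

Let $K_i$ be the set of atoms of $U$ from which $a_i$ is reachable. Since $A$ is a conflict, $a_i\notin\cl(A\setminus\{a_i\})$. So $K_i$ avoids $\cl(A\setminus\{a_i\})$, and each of its atoms is reachable from $a_i$. It follows that the sets $K_i$ are disjoint and contain no positive unit clause. Removing any of them from $U$ leaves a set closed under $\cl$. In $R$, substitute $0$ outside $U$, substitute $1$ on $U\setminus\bigcup_iK_i$, and substitute $a_i$ throughout $K_i$. The resulting constraint holds exactly when some $a_i$ is false.
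\end{proof}

A \emph{polymorphism} of $\Gamma$ is a Boolean function that preserves every relation of $\Gamma$ when applied coordinatewise. Let $P$ be the set of polymorphisms $\phi$ with $\phi(0,\dots,0)=0$ and $\phi(1,\dots,1)=1$. We use two known facts.
\begin{itemize}
\item[(F1)] \citep{post1941} Either $P$ contains one of the functions majority, $x\wedge(y\vee z)$ and $x\vee(y\wedge z)$, or $P$ is exactly one of four sets: the projections; the sums modulo 2 of an odd number of variables; the nonempty conjunctions of variables; the nonempty disjunctions of variables.
\item[(F2)] \citep{creignou2008} A relation preserved by majority has a 2-CNF definition. A relation preserved by $x\wedge(y\vee z)$ is a conjunction of unit clauses, implications and negative clauses. The dual statement holds for $x\vee(y\wedge z)$.
\end{itemize}

\begin{lemma}[The top class]\label{lem:top}
If $s(\Gamma)=\infty$, then, up to exchanging 0 and 1, one of the following holds.
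\begin{enumerate}
\item[(a)] Some $\Gamma$-theory on three atoms is equivalent to $w=u\wedge v$.
\item[(b)] Some $\Gamma$-theory on at most 16 atoms has exactly four models, and their restrictions to three atoms $u,v,w$ are the four solutions of $u+v+w=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Gamma$ is finite, (F2) shows that $P$ is one of the four sets in (F1). We use the indicator construction \citep{jeavons1997}. Take an atom $e_t$ for each $t\in\{0,1\}^r$, and replace $e_{0\cdots0}$ by 0 and $e_{1\cdots1}$ by 1. For each $R\in\Gamma$ and each matrix with $r$ rows from $R$ and columns $t_1,\dots,t_m$, impose $R(e_{t_1},\dots,e_{t_m})$. By definition, the models are the truth tables of the $r$-ary members of $P$.

If $P$ consists of the projections, take $r=4$. There are four models, and $(e_{0011},e_{0101},e_{0110})$ gives (b). If $P$ consists of the odd sums, take $r=3$. Again there are four models, and $(e_{110},e_{101},e_{011})$ gives (b).

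If $P$ consists of the conjunctions, take $r=3$ and replace $e_t$ by 0 whenever the third bit of $t$ is 0. The remaining models are $x_3$, $x_1x_3$, $x_2x_3$ and $x_1x_2x_3$. On the remaining atoms $(e_{011},e_{101},e_{001})$, they take the values $111$, $010$, $100$ and $000$. This gives (a). Disjunctions are dual.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Case $s=1$.} Every $\Gamma$-theory is 2-CNF, so Corollary~\ref{cor:conservation} gives $\Rrand\le\eps n$. On the empty theory, every pruning decoder has risk $\eps n$.

\emph{Case $2\le s<\infty$.} Lemma~\ref{lem:middle} and Theorem~\ref{thm:width} give $\Rrand\le\min\{n,\ s^{1/s}\eps n^{2-1/s}\}$. By the same lemma, the theories of Propositions~\ref{prop:hubs} and~\ref{prop:rm} are equivalent to $\Gamma$-theories on the same atoms. They give the two lower bounds.

\emph{Case $s=\infty$.} The loss is zero when no answer is wrong, so every pruning decoder has risk at most $n\min\{1,\eps n\}$. For the lower bound, by Lemma~\ref{lem:trap} and padding, it suffices to find a $\Gamma$-theory on $O(N)$ atoms with a $(2,k,N/1000)$-trap, where $k\ge N/2$.

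In case (a) of Lemma~\ref{lem:top}, start from the $O(N)$ rules in the proof of Theorem~\ref{thm:horn}. Write each as $b\wedge b'\to h$, with the constant 1 for a missing premise. Replace it by a new atom $g$ and the constraints $g=b\wedge b'$ and $g=g\wedge h$. Models of the old and new theories correspond bijectively. In $x^f$, each $g$ depends on at most two coordinates of $f$, so (T1) holds. If $g$ is true in a model $z$ and false in $x^f$, the same is true of $b$ or $b'$. So (T2) still holds.

In case (b), replace each equation of Lemma~\ref{lem:parity} by a copy of the four-model theory, with new auxiliary atoms. The models correspond bijectively to the solutions $f$. Each atom is a function of two terms of an equation, which gives (T1). The support of a nonzero solution is a stopping set. So distinct models differ in more than $N/1000$ atoms, which gives (T2).
\end{proof}

\subsection{Redundant queries}

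We may assume that $\cC_q$ is nonempty. In the next two lemmas, $c\in\cC_q$ is a reference word, $r\ge1$ is real, and $V$ is a set of words of $\cC_q$ within distance $r$ of $c$. For $x\in V$ put $F_x=\{i:x_i\ne c_i\}$.

\begin{lemma}[Containers from noiseless pruning]\label{lem:containers}
We have (a) $|\cC_q|\le2^q$ and (b) $|\bigcup_{x\in V}F_x|\le qr$. Moreover, (c) for each integer $k\ge1$ there is a family $\cK_k$ of at most $(n+1)^{4k+1}$ sets, each of size at most $r+4qr/k$, such that every $F_x$ lies in a member of $\cK_k$.
\end{lemma}

\begin{proof}
(a) For a fixed order, the answer sequences of the codewords form a prefix-free binary code. Their mean length over $\cC_q$ is therefore at least $\log_2|\cC_q|$. Average over the order.

(b) Run $G$ on $c$. For $x\ne c$, the first question of $F_x$ in the order is asked, since both $x$ and $c$ agree with all earlier answers. So each question in the union is asked with probability at least $1/r$. These probabilities sum to at most $Q(c)\le q$.

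(c) If $k\ge r$, take the sets $F_x$ themselves. Otherwise let $p=k/r$ and $S=\{i:T_i<p\}$. Let $U(x,S)$ be the set of questions that the values of $x$ on $S$ leave undetermined in $\cC$. Let $\phi_i(u)$ be the probability that the values of $x$ on $\{j\ne i:T_j<u\}$ leave $i$ undetermined. This function is nonincreasing. So $G$, run on $x$, asks $i$ with probability
\[
\int_0^1\phi_i(u)\,du\ \ge\ p\,\phi_i(p)\ \ge\ p\,\Prob(i\in U(x,S)).
\]
Hence $\E|U(x,S)|\le qr/k$. Also $\E|F_x\cap S|\le k$. Call $S$ \emph{good for $x$} if $|U(x,S)|\le4qr/k$ and $|F_x\cap S|\le4k$. By Markov's inequality, this has probability at least $\frac12$. Since $|V|\le2^n$, some list of $n+1$ sets contains a good set for every $x\in V$.

Let $\cK_k$ consist of the sets $U(x,S)\cup F_x$ with $S$ in this list and good for $x$. The pair $(S,F_x\cap S)$ determines $x$ on $S$. It therefore determines $U(x,S)$ and the values of $x$ outside $U(x,S)$, and hence $U(x,S)\cup F_x$. There are at most $(n+1)^{4k+1}$ such pairs.
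\end{proof}

\begin{lemma}[One distance scale]\label{lem:scale}
For $\gamma\in(0,1]$ there is a procedure that, for every $y$, makes $O(q\gamma^{-3}\log^5n)$ queries in expectation. With probability at least $1-n^{-3}$, it either reports correctly that $\dH(y,c)>2r$, or returns numbers $e(x)$ with
\[
\big|e(x)-\big(\dH(y,x)-\dH(y,c)\big)\big|\le\gamma r\qquad\text{for all }x\in V.
\]
\end{lemma}

\begin{proof}
Let $Y=\{i:y_i\ne c_i\}$, so that $\dH(y,x)-\dH(y,c)=|F_x|-2|F_x\cap Y|$. For a large absolute constant $\Lambda$, put
\[
J=\lceil\log_2q\rceil,\qquad\theta=\frac\gamma{2J+4},\qquad p_j=\min\Big\{1,\ \frac{\Lambda\,2^j\log n}{\theta^2r}\Big\}.
\]

\emph{Procedure.} Start with $R_0=\bigcup_{x\in V}F_x$. At step $j=0,\dots,J+1$, ask each question of $R_j$ independently with probability $p_j$. Let $X_j$ be the set of questions asked at this step that lie in $Y$.

For $j\le J$, if $|X_j|>4p_jr$, report that $\dH(y,c)>2r$ and stop. Otherwise select members of $\cK_{2^j}$ one at a time, as long as some member covers at least $\theta p_jr/2$ elements of $X_j$ not yet covered at this step. At most $8/\theta$ members are selected. Let $R_{j+1}$ be the intersection of $R_j$ with their union.

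At the last step, return $e(x)=|F_x|-2|F_x\cap X_{J+1}|/p_{J+1}$.

\emph{Cost.} For $j\le J$ we have $2^j\le2q$, so members of $\cK_{2^j}$ have size at most $6qr/2^j$. Together with Lemma~\ref{lem:containers}(b), this gives $|R_j|\le96qr/(\theta2^j)$ for all $j\le J+1$. Each step therefore makes $O(q\theta^{-3}\log n)$ queries in expectation. Since $J+2=O(\log n)$, the total is as stated.

\emph{Three sampling estimates.} Condition on the steps before $j$. We claim that each of the following statements holds with probability at least $1-n^{-7}$.
\begin{enumerate}
\item[1.] For $j\le J$: if $|Y|\le2r$, then $|X_j|\le4p_jr$.
\item[2.] For $j\le J$: let $K,K_1,\dots,K_m\in\cK_{2^j}$ with $0\le m\le8/\theta$. Whenever $(Y\cap R_j\cap K)\setminus(K_1\cup\dots\cup K_m)$ has at least $\theta r$ elements, at least $\theta p_jr/2$ of them lie in $X_j$.
\item[3.] For $j=J+1$: for every $x\in V$, the number $|F_x\cap X_j|/p_j$ is within $\theta r$ of $|F_x\cap Y\cap R_j|$.
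\end{enumerate}
All three are certain when $p_j=1$. Otherwise $p_jr=\Lambda2^j\theta^{-2}\log n$, and we use Chernoff bounds. Statement 1 fails with probability at most $e^{-2p_jr/3}$. Statement 2 concerns $n^{O(2^j/\theta)}$ sets, and each fails with probability at most $e^{-\theta p_jr/8}=n^{-\Lambda2^j/(8\theta)}$. Statement 3 concerns at most $2^q$ words, by Lemma~\ref{lem:containers}(a). Since $|F_x|\le r$, each fails with probability at most $2e^{-\theta^2p_jr/3}\le2n^{-2\Lambda q/3}$. The claim follows for large $\Lambda$. There are $2J+3\le n^4$ statements in all, so all hold with probability at least $1-n^{-3}$.

\emph{Accuracy.} Statement 1 makes any report correct. By statement 2 and the stopping rule for the selection, each $K\in\cK_{2^j}$ has fewer than $\theta r$ elements in $Y\cap(R_j\setminus R_{j+1})$. The same is then true of each $F_x$. Since $F_x\subseteq R_0$, we get $|(F_x\cap Y)\setminus R_{J+1}|\le(J+1)\theta r$. With statement 3, the error of $e(x)$ is at most $2(J+2)\theta r=\gamma r$.
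\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:redundant}]
Put $\gamma=\eta/32$ and $r_\ell=n2^{-\ell}$. Start with $V_0=\cC_q$ and any $c_0\in V_0$. In round $\ell=0,1,\dots$, stop if $r_\ell<1$. Otherwise apply Lemma~\ref{lem:scale} to $(c_\ell,r_\ell,V_\ell)$, and stop if it reports. If it returns estimates $e_\ell$, let $c_{\ell+1}$ minimize $e_\ell$ over $V_\ell$, and put
\[
V_{\ell+1}=\{x\in V_\ell:\ \dH(x,c_{\ell+1})\le r_{\ell+1}\}.
\]
The lemma is applied at most $1+\log_2n\le n$ times. This gives the query bound, and all applications succeed with probability at least $1-n^{-2}$. Assume that they do; otherwise the output may be arbitrary.

Let $L$ be the round at which we stop, and put $c=c_L$. Then $c\in V_\ell$ for all $\ell\le L$. Also $L\ge1$, because $\dH(y,c_0)\le r_0$. For $x\in\cC_q\setminus\{c\}$, let $\ell=\ell(x)$ be the largest index below $L$ with $x\in V_\ell$. We claim that
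\begin{equation}\label{eq:scale}
r_\ell\le8\,\dH(y,x).
\end{equation}
If $x\notin V_{\ell+1}$, the choice of $c_{\ell+1}$ gives
\[
r_\ell/2<\dH(x,c_{\ell+1})\le\dH(y,x)+\dH(y,c_{\ell+1})\le2\,\dH(y,x)+2\gamma r_\ell,
\]
and \eqref{eq:scale} follows. Otherwise $\ell=L-1$ and $x\in V_L$. Since $x\ne c$, we have $r_L\ge1$, so round $L$ ended with a report. Then $\dH(y,x)\ge\dH(y,c)-r_L>r_L=r_\ell/2$, which again gives \eqref{eq:scale}.

Output a word $\hat y$ that is closest to $c$ among the words $w\in\{0,1\}^n$ satisfying
\[
\dH(w,x)-\dH(w,c)\le e_{\ell(x)}(x)-e_{\ell(x)}(c)+2\gamma r_{\ell(x)}\qquad\text{for all }x\in\cC_q\setminus\{c\}.
\]
This needs no further query. The word $y$ satisfies these inequalities, so $\hat y$ exists and $\dH(\hat y,c)\le\dH(y,c)$. This is the guarantee for $x=c$. For $x\ne c$, the right side above is at most $\dH(y,x)-\dH(y,c)+4\gamma r_{\ell(x)}$. By \eqref{eq:scale},
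\[
\dH(\hat y,x)\le\dH(y,x)+4\gamma r_{\ell(x)}\le(1+\eta)\,\dH(y,x).\qedhere
\]
\end{proof}

\end{document}
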